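\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\DeclareMathOperator{\hi}{top}
\DeclareMathOperator{\lo}{low}
\allowdisplaybreaks

\begin{document}
\title{The Feedback Capacity of the Noiseless Doubly Dirty Multiple-Access Channel over Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noiseless additive multiple-access channel over a finite abelian group is studied. Each encoder has an input cost constraint and knows its own interference non-causally, and the interferences are independent and uniform. The sum-rate is at most $\min_i h_i$, where $h_i$ is the largest input entropy allowed to user $i$. We show that for two users with output feedback this bound is the capacity, for every such group and every pair of input costs. In the modulo-$4$ example of Heidari, Shirani and Pradhan, feedback gives $1$ bit per channel use, whereas no code without feedback exceeds $3/4$. This corrects the rate claimed for that example. The capacity formula fails for three users on every group with an element of order $p^2$, $p$ prime. For $K$ users on $\ZZ_4$ with inputs in $\{0,2\}$, the feedback sum capacity is at most $8\cdot 2^{-\sqrt{K/8}}$. Encoders that have a common cost constraint, feedback and shared entanglement attain the bound again, for every $K$.
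\end{abstract}

\section{Introduction}
An encoder that knows an additive interference in advance can often communicate as if it were absent \cite{GP,Costa}. The problem is harder when this knowledge is divided among several encoders. The basic model is the \textit{dirty} multiple-access channel (MAC)
\begin{align}\label{eq:channel}
Y=\sum_{i=1}^K (X_i+S_i),
\end{align}
where the addition is in a finite abelian group $G$, the states $S_i$ are independent and uniform, and only encoder $i$ knows $S_i$. The case $K=2$ is called \textit{doubly dirty}. If $h_i$ is the largest entropy of an input that meets the cost constraint of user $i$, then
\begin{align}\label{eq:outer}
R_1+\dots+R_K\le \min_i h_i .
\end{align}
Philosof and Zamir \cite{PZ} proved this bound for the binary doubly dirty MAC and attained it with linear codes. Padakandla and Pradhan \cite{PP} extended the scheme to coset codes and group codes. Over $\ZZ_4$, group codes need not meet (\ref{eq:outer}). Heidari, Shirani and Pradhan \cite{HSP,HSP2} therefore used \textit{quasi-group} codes. The example in \cite{HSP} has $G=\ZZ_4$, $X_1\in\{0,2\}$ and $X_2\in\{0,1\}$, and quasi-group codes are stated there to reach the bound of $1$ bit. We show that no code without feedback exceeds $3/4$ in this example. This raises the question of what the encoders need in order to reach (\ref{eq:outer}).

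Our main result is that, for two users, output feedback always suffices. The feedback capacity region is exactly (\ref{eq:outer}), for all $G$ and all input costs. The obstacle in the example is the carry created by the low digits of the two states. In our scheme the decoder applies a linear filter that looks ahead in time. The past outputs then reveal to one encoder all but the top digit of the other's filtered signal \textit{before} it is sent. The other encoder has just enough rate to announce that digit.

Feedback does not enlarge the capacity of the point-to-point Gel'fand-Pinsker channel \cite{MW}, nor that of the noiseless binary doubly dirty MAC. Capacity results are known for the Gaussian MAC with feedback and a state known to both encoders \cite{WVA}, and for a cribbing encoder that knows the entire state \cite{BL}. We know of no earlier determination of the feedback capacity of (\ref{eq:channel}) in a case where feedback helps. Two ingredients of the scheme have precedents. Merhav and Weissman \cite{MW} precancel a linear function of the future interference, and Gossner, Hern\'andez and Neyman \cite{GHN} use present actions to describe future ones.

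Next, we show that the result is special to two users. With a common cost constraint and $K\ge3$, the bound is always attained if and only if $G$ has no element of order $p^2$, $p$ prime. On $\ZZ_4$ with inputs in $\{0,2\}$ the bound equals $1$, but the feedback sum capacity is at most $8\cdot2^{-\sqrt{K/8}}$. These converses reduce a feedback code to a strategy for a repeated game, which on $\ZZ_4$ is the Greenberger-Horne-Zeilinger (GHZ) game in Mermin's form \cite{Mermin}. The connection between that game and $\ZZ_4$ was used by Braverman, Khot and Minzer \cite{BKM}; see also \cite{BM,SD}. Given the reduction, exponential decay of the repeated value yields a gap below (\ref{eq:outer}). Decay of the capacity to zero requires more, namely that the exponent approaches that of random guessing as $K$ grows. We prove this.

Finally, for a common cost constraint, feedback together with shared entanglement attains (\ref{eq:outer}) for every $K$. Yao and Jafar \cite{YJ} found exponential gains from entanglement in additive MACs with \textit{causal} state information, where the classical capacity has a single-letter formula. Our results give a gain of $2^{\Omega(\sqrt K)}$ against classical encoders that have non-causal state information and feedback.

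Section II gives the model, and Section III constructs the codes. Section IV presents the main results. Section V treats the example of \cite{HSP}, and Section VI concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Logarithms are to base $2$, and channel sequences are written in bold. For a random variable $U$ on a finite abelian group $\Gamma$, its \textit{density} is $f(u)=|\Gamma|P(U=u)$ and its \textit{deficiency} is $D(U)\triangleq\log|\Gamma|-H(U)$.

For a prime power $p^\nu$, each $z\in\ZZ_{p^\nu}$ has a unique expansion
$$z=\lo(z)+p^{\nu-1}\hi(z),\qquad 0\le \lo(z)<p^{\nu-1},\quad \hi(z)\in\ZZ_p .$$
These maps act on vectors coordinatewise. Note that $pz$ determines $\lo(z)$, and that $\hi(z+p^{\nu-1}u)=\hi(z)+u$.

\subsection{Model}
The channel is (\ref{eq:channel}), with $K\ge2$ and $|G|\geq 2$. The states are uniform on $G$ and independent across users and time. We write $V_i\triangleq X_i+S_i$. User $i$ has a cost function $c_i:G\to[0,\infty)$, which depends on the input only, and a budget $\tau_i\ge\min c_i$. Define
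$$h_i\triangleq\max\{H(X):\EE c_i(X)\le\tau_i\}.$$
The users have a \textit{common cost} if $(c_i,\tau_i)$ does not depend on $i$. In that case we write $h$ for $h_i$.

\begin{definition}
A code of length $n$ has independent messages $M=(M_1,\dots,M_K)$, with $M_i$ uniform on $\Theta_i$ values and $M$ independent of the states. The decoder sees only $\mb Y$. Without feedback, $\mb X_i$ is a function of $(M_i,\mb S_i)$. With feedback, its $j$th symbol is a function of $(M_i,\mb S_i,Y^{j-1})$. With feedback and entanglement, the encoders share a fixed quantum state, and the $j$th symbol is the outcome of an instrument that encoder $i$ applies to its own system, chosen according to $(M_i,\mb S_i,Y^{j-1})$ and its past outcomes.
\end{definition}

\begin{definition}\label{def:ach}
The rates $(R_1,\dots,R_K)$ are achievable if, for every $\epsilon>0$, some code has error probability at most $\epsilon$ and, for all $i$, has $\frac1n\log\Theta_i\ge R_i-\epsilon$ and expected cost per symbol at most $\tau_i+\epsilon$. The largest achievable sum-rates for the three kinds of codes are denoted by $C\le\Cfb\le\Cfb^*$.
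\end{definition}

Throughout, $\eta$ denotes any quantity that tends to $0$ with $\epsilon$, uniformly in $n$. By Fano's inequality,
\begin{align}\label{eq:fano}
\sum_iR_i\le\log|G|-\tfrac1nH(\mb Y|M)+\eta .
\end{align}

\subsection{The Outer Bound}
Fix a code, a message tuple $m$ and a word $\mb y\in G^n$. Let $P^{m,\mb y}$ be the law of the states and inputs when the encoders are given $m$ and are fed $\mb y$ in place of the true feedback.

\begin{lem}\label{lem:open}
For all three kinds of codes,
$$P(\mb s,\mb x,\mb y|m)=P^{m,\mb y}(\mb s,\mb x)\;\mb 1\Big\{\sum_i(\mb x_i+\mb s_i)=\mb y\Big\}.$$
Under $P^{m,\mb y}$, the state $\mb S_i$ is independent of $(\mb S_j,\mb X_j)_{j\ne i}$. Without entanglement, the $K$ pairs $(\mb S_i,\mb X_i)$ are independent.
\end{lem}
\begin{proof}
Without entanglement, induction on time shows that $(m,\mb s)$ produces $(\mb x,\mb y)$ exactly when each $\mb x_i$ is the response of encoder $i$ to $(m_i,\mb s_i,\mb y)$ and the sum is $\mb y$. With entanglement, the instruments of encoder $i$ along the history $\mb y$ compose to a measurement $\{\Lambda_i(\mb x_i|m_i,\mb s_i,\mb y)\}_{\mb x_i}$. If $\rho$ is the shared state, both sides equal $P(\mb s)\,\mathrm{Tr}[\rho\bigotimes_i\Lambda_i]$ times the indicator. Summing $\Lambda_i$ over $\mb x_i$ gives the identity operator, which does not depend on $\mb s_i$.
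\end{proof}

The bound of \cite{PZ} now extends to all three settings.

\begin{proposition}\label{prop:outer}
$\Cfb^*\le\min_ih_i$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:open},
$$P(\mb Y=\mb y,\mb X_i=\mb x|m)\le P^{m,\mb y}\Big(\mb S_i=\mb y-\mb x-\sum_{j\ne i}\mb V_j\Big)=|G|^{-n}.$$
Hence $H(\mb Y|M)\ge n\log|G|-H(\mb X_i)$. Subadditivity and concavity of entropy give $H(\mb X_i)\le n(h_i+\eta)$. Now apply (\ref{eq:fano}).
\end{proof}

\section{Layered Codes and a Look-Ahead Filter}
Fix subgroups $G=G_0\supset G_1\supset\dots\supset G_r=\{0\}$ such that $G_{t-1}/G_t$ has prime order $p_t$. Let $\nu$ be the largest integer such that $G$ has an element of order $p^\nu$ for some prime $p$, and let $q_t=p_t^\nu$. There are homomorphisms
$$\chi_t:G\to\ZZ_{q_t},\qquad \chi_t(G_t)=\{0\},\qquad\chi_t(G_{t-1})=p_t^{\nu-1}\ZZ_{q_t}.$$
To obtain $\chi_t$, split $G/G_t$ into cyclic groups of prime-power order, project onto a factor in which a generator of $G_{t-1}/G_t$ is nonzero, and embed that factor in $\ZZ_{q_t}$.

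\begin{lem}[Layered covering]\label{lem:cover}
Let $0<R<h_1$ and $\epsilon>0$. For all large $n$ there are a set $\mathcal U=\prod_{t=1}^r\ZZ_{p_t}^{k_t}$, homomorphisms $\phi_t:G^n\to\ZZ_{q_t}^{k_t}$ and a map $\mb x:\mathcal U\to G^n$ such that
\begin{enumerate}
\item[(a)] $n(R-\epsilon)\le\log|\mathcal U|\le nR$;
\item[(b)] for all $u$ and $t$, $\hi\phi_t(\mb x(u))=u_t$, and $\lo\phi_t(\mb x(u))$ depends only on $u_1,\dots,u_{t-1}$;
\item[(c)] for $U$ uniform on $\mathcal U$, the expected $c_1$-cost per symbol of $\mb x(U)$ is at most $\tau_1+\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:cover}.
\end{proof}

\begin{lem}[Binning]\label{lem:bin}
Let $R<h_2$, $\epsilon>0$ and $|\mathcal U|\le2^{nR}$. For all large $n$ there is a map $\beta:G^n\to\mathcal U$ with the following property. For every $\mb s\in G^n$ and $u\in\mathcal U$, some word $\mb x$ of $c_2$-cost per symbol at most $\tau_2+\epsilon$ has $\beta(\mb s+\mb x)=u$.
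\end{lem}
\begin{proof}
By the method of types, there are $J\ge2^{n(h_2-o(1))}$ words of this cost. A uniformly random $\beta$ fails with probability at most $|G|^n|\mathcal U|e^{-J/|\mathcal U|}$, which tends to zero.
\end{proof}

Transmission takes place in $B$ blocks of length $n$. Layer $t$ is assigned the delay $d_t\triangleq\nu^{r-t}$. For a sequence of blocks $\mb v=(\mb v_1,\dots,\mb v_B)$, put $\mb v_b=0$ for $b>B$ and define the filter
\begin{align*}
F_{t,b}(\mb v)\triangleq\sum_{j=0}^{\nu-1}p_t^{\,j}\,\phi_t(\mb v_{b+jd_t}).
\end{align*}
It is additive in $\mb v$. Since $p_t^\nu=0$ in $\ZZ_{q_t}$,
\begin{align}\label{eq:rec}
p_tF_{t,b+d_t}(\mb v)=F_{t,b}(\mb v)-\phi_t(\mb v_b).
\end{align}
Thus $F_{t,b}(\mb v)$ and the present block $\mb v_b$ determine the future quantity $\lo F_{t,b+d_t}(\mb v)$.

Suppose encoder $i$ sends $\mb x(u^{(i)}_{1,b},\dots,u^{(i)}_{r,b})$ in each block $b$. Multiplication by $p_t$ removes the top digit, so Lemma \ref{lem:cover}(b) gives
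\begin{align}\label{eq:split}
F_{t,b}(\mb V_i)=E^{(i)}_{t,b}+p_t^{\nu-1}u^{(i)}_{t,b},
\end{align}
where $E^{(i)}_{t,b}$ is a function of $\mb S_i$ and of the symbols $u^{(i)}_{t',b'}$ with $t'<t$ and $b'\le b+(\nu-1)d_t$.

The symbols are chosen in the following order. \textit{Time} $b$ means the end of block $b$, and time $0$ is just before the first block. The pair $(t,b)$ is \textit{due} at time $\max\{b-d_t,0\}$. Pairs due at the same time are processed in increasing order of $t$. All symbols of a block are therefore chosen before it is sent. Moreover, $E^{(i)}_{t,b}$ is available when $(t,b)$ is processed, because each pair $(t',b')$ on which it depends has $t'<t$ and
$$b'-d_{t'}\le b+(\nu-1)d_t-\nu d_t=b-d_t .$$

\section{Main Results}
\subsection{Two Users}
\begin{theorem}\label{thm:main}
For every finite abelian group $G$ and all input cost constraints, the feedback capacity region of (\ref{eq:channel}) with $K=2$ is
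$$\{(R_1,R_2):R_1,R_2\ge0,\ R_1+R_2\le\min\{h_1,h_2\}\}.$$
It is achieved by codes that never make a decoding error.
\end{theorem}
\begin{proof}
The converse is Proposition \ref{prop:outer}. By symmetry and time-sharing, it suffices to achieve $(R,0)$ for $0<R<\min\{h_1,h_2\}$.

\textbf{Codebook Construction:} Fix $\epsilon>0$, and take $n,\mathcal U,\phi_t,\mb x(\cdot)$ and $\beta$ from Lemmas \ref{lem:cover} and \ref{lem:bin}. The message consists of independent uniform symbols $m_{t,b}\in\ZZ_{p_t}^{k_t}$, for $1\le t\le r$ and $1\le b\le B$.

\textbf{Encoding:} Encoder 2 computes its blocks before transmission, in the order $b=B,B-1,\dots,1$. By Lemma \ref{lem:bin} it can choose $\mb X_{2,b}$ so that
\begin{align}\label{eq:announce}
\beta(\mb V_{2,b})=\big(\hi F_{t,b+d_t}(\mb V_2)\big)_{t=1}^r .
\end{align}
The right side involves only later blocks, which are already fixed.

The blocks are preceded by a preamble in which the costs are ignored. There both encoders cancel their states, and encoder 2 sends the values $F_{t,b}(\mb V_2)$, for all $t$ and $b\le d_t$. Encoder 1 reads them from the feedback. The length of the preamble does not depend on $B$.

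We claim that encoder 1 knows $F_{t,b}(\mb V_2)$ when $(t,b)$ is due. For $b\le d_t$ this is supplied by the preamble. At time $b\ge1$, encoder 1 computes $\mb V_{2,b}=\mb Y_b-\mb V_{1,b}$, and by induction it knows $F_{t,b}(\mb V_2)$. Then (\ref{eq:rec}) gives the low part of $F_{t,b+d_t}(\mb V_2)$, and (\ref{eq:announce}) gives its top digit. This proves the claim. When $(t,b)$ is processed, encoder 1 sets
\begin{align}\label{eq:u}
u^{(1)}_{t,b}=m_{t,b}-\hi\big(E^{(1)}_{t,b}+F_{t,b}(\mb V_2)\big).
\end{align}
In block $b$ it sends $\mb x(u^{(1)}_{1,b},\dots,u^{(1)}_{r,b})$.

\textbf{Decoding:} The decoder outputs $\hi F_{t,b}(\mb Y)$ for each $(t,b)$.

\textbf{Error and Cost Analysis:} By additivity and (\ref{eq:split}),
$$F_{t,b}(\mb Y)=E^{(1)}_{t,b}+F_{t,b}(\mb V_2)+p_t^{\nu-1}u^{(1)}_{t,b}.$$
By (\ref{eq:u}), its top digit is $m_{t,b}$, so there is no error. The term subtracted in (\ref{eq:u}) depends only on the states and on previously processed message symbols. Hence the $u^{(1)}_{t,b}$ are independent and uniform, and Lemma \ref{lem:cover}(c) bounds the cost of encoder 1. Lemma \ref{lem:bin} bounds the cost of encoder 2. As $B\to\infty$, the contribution of the preamble to the costs vanishes, and the rate tends to $\frac1n\log|\mathcal U|\ge R-\epsilon$.
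\end{proof}

\begin{remark}
The scheme works for arbitrary state sequences. Only the encoder that is sending a message uses the feedback, so feedback to either encoder alone achieves the sum capacity.
\end{remark}

\subsection{Three or More Users}
Suppose $G$ has an element $a$ of order $p^2$, with $p$ prime, and let $A$ be the subgroup generated by $pa$. Then $|A|=p$ and $A\subseteq pG$. The \textit{$A$-constraint} is the common cost $c(x)=\mb 1\{x\notin A\}$ with budget $0$. It has $h=\log p$.

\begin{theorem}\label{thm:converse}
Consider the channel (\ref{eq:channel}) under the $A$-constraint.
\begin{enumerate}
\item[(a)] For every $K\ge3$,
$$\Cfb\le\Big(1-\frac1{2(p-1)(p+2)}\Big)\log p .$$
For $K=2$, the same bound holds for $C$.
\item[(b)] If $G=\ZZ_4$ and $A=\{0,2\}$, then for every $K\ge2$,
$$2^{-K-1}\le C\le\Cfb\le8\cdot2^{-\sqrt{K/8}} .$$
\end{enumerate}
\end{theorem}

Let $\Gamma=G^n$, $N=A^n$ and $\ell=\log|N|$. Write $\bar U$ for $U$ modulo $N$, and call $U$ \textit{balanced} if $\bar U$ is uniform on $\Gamma/N$. A balanced density has average $1$ on each coset of $N$, so it is at most $2^\ell$. Negatives and independent sums of balanced variables are balanced. Define
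$$\psi_K(n)\triangleq\max\ \log\big(|\Gamma|\,P(U_1+\dots+U_K=y)\big),$$
where the maximum is over $y\in\Gamma$ and independent balanced $U_1,\dots,U_K$. Convolution does not increase the maximum of a density, so $\ell\ge\psi_1\ge\psi_2\ge\cdots$. The next two lemmas are proved in Appendices \ref{app:gap} and \ref{app:decay}.

\begin{lem}\label{lem:gap}
$\psi_{p+2}(n)\le\frac{p+1}{p+2}\,\ell$, and $\psi_3(n)\le\big(1-\frac1{2(p-1)(p+2)}\big)\ell$.
\end{lem}

\begin{lem}\label{lem:decay}
If $G=\ZZ_4$ and $w\ge1$ is an integer, then $\psi_{8w^2}(n)\le4n\,2^{-w}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take a feedback code as in Definition \ref{def:ach}. Form $\mb X_i'$ from $\mb X_i$ by replacing every symbol outside $A$ with $0$. Let $\mb V_i'=\mb S_i+\mb X_i'$ and $\mb Z=\mb Y-\sum_i\mb V_i'$. On average $\mb Z$ has at most $K\epsilon n$ nonzero entries, so $H(\mb Z)\le n\eta$. Under $P^{m,\mb y}$ the $\mb V_i'$ are independent, and they are balanced because $\mb V_i'\equiv\mb S_i$ modulo $N$. By Lemma \ref{lem:open},
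$$P(\mb Y=\mb y,\mb Z=\mb z|m)\le P^{m,\mb y}\Big(\sum_i\mb V_i'=\mb y-\mb z\Big)\le\frac{2^{\psi_K(n)}}{|\Gamma|}.$$
Hence $H(\mb Y|M)\ge\log|\Gamma|-\psi_K(n)-n\eta$, and (\ref{eq:fano}) gives $\Cfb\le\sup_n\psi_K(n)/n$.

For $K=2$ without feedback, $\mb V_1'$ and $\mb V_2'$ are independent and balanced given $M=m$. The collision probability of their sum is the probability that a sum of four independent balanced variables is zero. Therefore $H(\mb V_1'+\mb V_2'|M)\ge\log|\Gamma|-\psi_4(n)$, and $C\le\sup_n\psi_4(n)/n$.

Part (a) now follows from Lemma \ref{lem:gap}. The upper bound in (b) is trivial for $K<8$. Otherwise it follows from Lemma \ref{lem:decay} with $w=\lfloor\sqrt{K/8}\rfloor$.

For the lower bound, let each encoder choose $X_i\in\{0,2\}$ so that $V_i\in\{0,1\}$, and let encoder 1 then add $2u$ for a bit $u$. This creates the memoryless channel $Y=2u+Z$, where $Z$ is binomial $(K,\frac12)$ modulo $4$. A uniform $u$ makes $Y$ uniform, so the rate $D(Z)$ is achievable. Since $|\EE\,\mathrm i^Z|=2^{-K/2}$, the law of $Z$ is at $L^1$-distance at least $2^{-K/2}$ from uniform. Pinsker's inequality gives $D(Z)\ge2^{-K-1}$.
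\end{proof}

\begin{remark}
In the $K$-player Mermin game, the questions $x_i$ are uniform bits with even sum, and the answer bits $a_i$ must satisfy $\sum_i(x_i+2a_i)=0$ in $\ZZ_4$. By Lemma \ref{lem:decay}, classical players win $n$ copies with probability at most $2^{-n(1-8\cdot2^{-\sqrt{K/8}})}$. Random answers win with probability $2^{-n}$.
\end{remark}

\begin{remark}
For $G=\ZZ_4$ and $K=3$, part (a) gives $7/8$. An observation from \cite{SD} lowers this to $5/6$. A balanced law is a mixture of uniform laws on transversals of $N$. If $u_1+u_2+u_3=y$ with each $u_i$ in a given transversal, then $u_1-u_2$ determines $u_3$ by parity, hence $2u_1$, and hence the triple. Katz and Tao \cite{KT} proved that a set of pairs in an abelian group with at most $J$ first coordinates, $J$ second coordinates and $J$ sums has at most $J^{11/6}$ differences. Taking $J=2^n$ gives $\psi_3(n)\le5n/6$.
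\end{remark}

\subsection{Entangled Encoders}
With three users, the feedback no longer separates the other users' signals. The filter still predicts the low part of their \textit{sum}. This is the promise under which a GHZ state computes a carry.

\begin{theorem}\label{thm:ent}
For every finite abelian group $G$, every $K\ge2$ and every common cost, $\Cfb^*=h$. If $G$ has no element of order $p^2$ for any prime $p$, then also $C=h$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ent}. The second statement is the syndrome scheme of \cite{PZ,PP} applied to the code of Lemma \ref{lem:cover}.
\end{proof}

Theorems \ref{thm:converse} and \ref{thm:ent} give the following.

\begin{corollary}
Fix $K\ge3$. Then $\Cfb=h$ for every common cost on $G$ if and only if $G$ has no element of order $p^2$ for any prime $p$. On $\ZZ_4$ under the $\{0,2\}$-constraint, $\Cfb^*/\Cfb\ge2^{\sqrt{K/8}-3}$.
\end{corollary}

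\section{An Example}
\begin{example}[{\cite[Example 1]{HSP}}]\label{ex}
Let $G=\ZZ_4$, $K=2$, $c_1(x)=\mb 1\{x\in\{1,3\}\}$, $c_2(x)=\mb 1\{x\in\{2,3\}\}$ and $\tau_1=\tau_2=0$. Then $h_1=h_2=1$.
\end{example}

Theorem \ref{thm:main} gives $\Cfb=1$. Here the scheme needs no block coding.

\begin{proposition}
In Example \ref{ex}, feedback allows user 1 to send $B$ bits in $B+2$ channel uses, with no error and zero cost.
\end{proposition}
\begin{proof}
Let $F_b(\mb v)=v_b+2v_{b+1}$, with $v_b=0$ for $b>B$. Working backwards, encoder 2 chooses $X_{2,b}\in\{0,1\}$ so that the parity of $V_{2,b}$ is $\hi F_{b+1}(\mb V_2)$. Two preliminary channel uses carry the two bits of $F_1(\mb V_2)$ in the same way. Knowing $F_b(\mb V_2)$, encoder 1 chooses $X_{1,b}\in\{0,2\}$ so that
$$\hi\big(X_{1,b}+F_b(\mb S_1)+F_b(\mb V_2)\big)=m_b .$$
It then learns $V_{2,b}$ from the feedback. The parity of $V_{2,b}$ is the top bit of $F_{b+1}(\mb V_2)$, and $2F_{b+1}(\mb V_2)=F_b(\mb V_2)-V_{2,b}$ gives the low bit. Since $2X_{1,b+1}=0$, the decoder recovers $m_b=\hi(Y_b+2Y_{b+1})$.
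\end{proof}

To show that the feedback is necessary, we use the following inequality, which is also needed for Lemma \ref{lem:decay}. Related uses of reduction modulo $2$ appear in \cite{GMT,SD}.

\begin{lem}\label{lem:sign}
Let $U,W\in\ZZ_4^n$ be jointly distributed, let $\bar W$ be $W$ modulo $2$, and let $\kappa=I(U;W)+n-H(\bar W)$. Then
$$D(U+W)+D(U-W)\le D(U)+2\kappa .$$
\end{lem}
\begin{proof}
The pair $(U+W,U-W)$ determines $2W$, and hence $\bar W$. Therefore
$$H(U+W,U-W)\ge H(\bar W)+H(U+W|W)=H(U)+n-\kappa .$$
The two members of the pair agree modulo $2$, so
$$I(U+W;U-W)\ge H(\bar U+\bar W)\ge H(\bar W|U)\ge n-\kappa .$$
Adding gives $H(U+W)+H(U-W)\ge H(U)+2n-2\kappa$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:ex}
In Example \ref{ex}, $C\le3/4$.
\end{proposition}
\begin{proof}
Define $\mb V_1'$ as in the proof of Theorem \ref{thm:converse}, with $A=\{0,2\}$. Then $H(\mb V_1-\mb V_1')\le n\eta$. Condition on $M=m$ and write $D_\pm=D(\mb V_2\pm\mb V_1')$. The variable $\mb V_1'$ is balanced and independent of $\mb V_2$. So $D(\mb V_1')\le n$, and Lemma \ref{lem:sign} gives $D_++D_-\le D(\mb V_2)$.

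The sum-difference inequality \cite{Tao} states that $H(U-W)\le3H(U+W)-H(U)-H(W)$ for independent $U,W$ in an abelian group. It gives $D_-\ge3D_+-D(\mb V_1')-D(\mb V_2)$. Hence
$$4D_+\le n+2D(\mb V_2).$$
Also $H(\mb V_2|M)\ge H(\mb S_2)-H(\mb X_2)\ge n(1-\eta)$, so the average of $D(\mb V_2)$ over $m$ is at most $n(1+\eta)$. It follows that $H(\mb Y|M)\ge n(\frac54-\eta)$. Now apply (\ref{eq:fano}).
\end{proof}

\begin{remark}
Proposition \ref{prop:ex} contradicts \cite[Lemma 4]{HSP}, which claims the sum-rate $1$ without feedback. The discrepancy lies in the evaluation of \cite[Theorem 1]{HSP}. With the uniform binary index variables used there, that formula gives $2-\frac32(2-1)=\frac12$.
\end{remark}

\section{Conclusion}
The feedback capacity of the noiseless doubly dirty MAC with independent uniform states was determined for all finite abelian groups and input costs. The formula fails for three or more users on groups with an element of order $p^2$, and entanglement restores it under a common cost. We have not closed the gap between $2^{-O(K)}$ and $2^{-\Omega(\sqrt K)}$ in Theorem \ref{thm:converse}(b), and we have not treated channels with noise.

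\appendices
\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Let $X$ attain $h_1$, and let $P_n$ be $n$-types converging to its law. Write $[X]_t$ for $X$ modulo $G_t$, and let $a_t=H([X]_t\,|\,[X]_{t-1})$. Then $\sum_ta_t=h_1$ and $a_t\le\log p_t$. Set
$$k_t=\Big\lfloor\frac{nRa_t}{h_1\log p_t}\Big\rfloor .$$
This gives (a) for large $n$. Let $\phi_t(\mb x)=\mb H_t\chi_t(\mb x)$, where $\chi_t$ acts coordinatewise and the $\mb H_t$ are independent uniform $k_t\times n$ matrices over $\ZZ_{q_t}$.

A coset of $G_t^n$ is a word over $G/G_t$. Call it \textit{good} if its type is $P_n$ modulo $G_t$. We construct nested cosets $G^n=Q_0\supset Q_1\supset\dots\supset Q_r=\{\mb x(u)\}$, where $Q_t$ is a coset of $G_t^n$ that depends only on $u_1,\dots,u_t$ and $\mb H_1,\dots,\mb H_t$.

Given $Q_{t-1}$, choose $\mb a\in Q_{t-1}$ by a fixed rule. The cosets of $G_t^n$ inside $Q_{t-1}$ are indexed by $\mb w\in\ZZ_{p_t}^n$ through $\chi_t(\mb x)=\chi_t(\mb a)+p_t^{\nu-1}\mb w$. Thus $\lo\phi_t$ is constant on $Q_{t-1}$, and the condition $\hi\phi_t(\mb x)=u_t$ reads
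\begin{align}\label{eq:lin}
\mb H_t\mb w=u_t-\hi\phi_t(\mb a)\pmod{p_t}.
\end{align}
Let $Q_t$ be a good subcoset that solves (\ref{eq:lin}), if there is one. Otherwise take any subcoset that solves it or, failing that, any subcoset.

Now let $U$ be uniform and independent of the matrices. Given $Q_{t-1}$, the matrix $\mb H_t$ and the right side of (\ref{eq:lin}) are independent and uniform. So the events that different $\mb w$ solve (\ref{eq:lin}) are pairwise independent, each with probability $p_t^{-k_t}$. A good $Q_{t-1}$ has at least one good subcoset, and their number is at least $2^{n(a_t-o(1))}$. If $a_t>0$, Chebyshev's inequality bounds the probability that none of them is a solution by $p_t^{k_t}2^{-n(a_t-o(1))}=o(1)$. If $a_t=0$, then $k_t=0$ and there is no condition. Hence $\mb x(U)$ has type $P_n$ with probability $1-o(1)$.

Since $k_t\le nR/h_1$, every $\mb H_t$ has rank $k_t$ modulo $p_t$ with probability $1-o(1)$. We can therefore fix matrices of full rank for which $\mb x(U)$ has type $P_n$ with probability $1-o(1)$. Then (\ref{eq:lin}) is always solvable, which gives (b). The cost function is bounded, which gives (c). \qed

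\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
If $f$ is a balanced density and $U$ is any variable on $\Gamma$, Gibbs' inequality on each coset of $N$ gives
\begin{align}\label{eq:gibbs}
H(U|\bar U)\le\ell-\EE\log f(U).
\end{align}
Let $U_0,\dots,U_{p+1}$ be independent and balanced, with densities $f_i$, and suppose their sum has density $2^\Psi>0$ at $y$. Condition on the sum being $y$. The entropies and expectations in the next three paragraphs refer to this conditional law.

The tuple $U=(U_0,\dots,U_{p+1})$ has probabilities $|\Gamma|^{-(p+1)}2^{-\Psi}\prod_if_i(u_i)$. With $a_0=\EE\log f_0(U_0)$, and since $f_i\le2^\ell$,
\begin{align}\label{eq:Hlower}
H(U)\ge(p+1)\log|\Gamma|+\Psi-a_0-(p+1)\ell .
\end{align}

Let $T_j=U_0+U_j$ for $1\le j\le p+1$. Let $g_j$ and $g_j'$ be the densities, before conditioning, of $T_j$ and of the sum of the other variables. After conditioning, $T_j$ has density $2^{-\Psi}g_j(u)g_j'(y-u)$. Hence $\EE[1/g_j(T_j)]\le2^{-\Psi}$, and Jensen's inequality gives $\EE\log g_j(T_j)\ge\Psi$. By (\ref{eq:gibbs}),
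$$H(T_j|\bar T_j)\le\ell-\Psi,\qquad H(U_0|\bar U_0)\le\ell-a_0 .$$

Write $T=(T_1,\dots,T_{p+1})$, and note that $\sum_jT_j=y+pU_0$. Since $N\subseteq p\Gamma$, the tuple $\bar T$ takes at most $|\Gamma|^p|p\Gamma|/|N|^{p+1}$ values. Given $T$, the variable $U_0$ lies in a known coset of the kernel of multiplication by $p$. This kernel contains $N$ and has size $|\Gamma|/|p\Gamma|$. So, given $T$, the variable $\bar U_0$ takes at most $|\Gamma|/(|p\Gamma||N|)$ values. As $(T,U_0)$ determines $U$,
\begin{align*}
H(U)&\le H(\bar T)+\sum_jH(T_j|\bar T_j)+H(\bar U_0|T)+H(U_0|\bar U_0)\\
&\le(p+1)\log|\Gamma|-(p+1)\Psi-a_0 .
\end{align*}
Comparing with (\ref{eq:Hlower}) gives $(p+2)\Psi\le(p+1)\ell$, which is the first claim.

For a balanced $V$, let $\mu_j(V)=\log\sum_\xi|\EE\,\xi(V)|^j$, where $\xi$ ranges over the characters of $\Gamma$. If $V'$ is an independent copy of $V$, then $2^{\mu_{2j}(V)}$ is the density at zero of a sum of $j$ independent copies of $V-V'$. This fact, Fourier inversion and H\"older's inequality give
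\begin{align}\label{eq:holder}
\mu_{2j}(V)\le\psi_{2j},\qquad\psi_K\le\max_{V\text{ balanced}}\mu_K(V).
\end{align}
The function $j\mapsto\mu_j(V)$ is convex. With $\theta=1/(2p-2)$ we have $3=2(1-\theta)+2p\theta$. Since $2p\ge p+2$,
$$\mu_3(V)\le(1-\theta)\psi_2+\theta\psi_{2p}\le\Big(1-\frac\theta{p+2}\Big)\ell .$$
The second claim follows from (\ref{eq:holder}). \qed

\section{Proof of Lemma \ref{lem:decay}}\label{app:decay}
Let $L=4w^2$, and let $V$ be balanced with an independent copy $V'$. Let $f_j$ be the density of a sum of $j$ independent copies of $V-V'$, with $f_0=4^n\mb 1_{\{0\}}$. By (\ref{eq:holder}), it suffices to show that
$$\Psi\triangleq\mu_{2L}(V)=\log f_L(0)\le4n\,2^{-w}.$$
Let $W_1,\dots,W_L$ be independent copies of $V-V'$, conditioned to have sum zero. They are exchangeable. Define
$$T_j=W_1+\dots+W_j,\qquad g(j)=\EE\log f_j(T_j).$$
Then $g(0)=2n$ and $g(L)=\Psi$. We will show that $g$ contracts every $w$ steps.

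\subsection*{Step 1: Convexity}
Let $\delta_j$ be the relative entropy of the law of $(W_1,\dots,W_j)$ with respect to its law before conditioning. The likelihood ratio is $2^{-\Psi}f_{L-j}(-T_j)$, and $-T_j$ is distributed as $T_{L-j}$. The density of $T_j$ is $2^{-\Psi}f_j(u)f_{L-j}(-u)$. Hence
\begin{align}\label{eq:delta}
\delta_j=g(L-j)-\Psi,\qquad D(T_j)=g(j)+\delta_j .
\end{align}
Since the reference law is a product, exchangeability gives
\begin{align}\label{eq:mi}
I(W_1,\dots,W_a;W_{a+1},\dots,W_{a+b})=\delta_{a+b}-\delta_a-\delta_b .
\end{align}
In particular $\delta_{j+1}-\delta_j=\delta_1+I(W_1,\dots,W_j;W_{j+1})$, which is nonnegative and nondecreasing in $j$. So $g$ is nonincreasing and convex.

Fix $k\ge0$ with $k+w\le L/2$, and let $\Delta=g(k)-g(k+w)$. As $L-k-2w\ge k$, convexity gives
\begin{align}\label{eq:conv}
\delta_{k+2w}-\delta_{k+w}=g(L-k-2w)-g(L-k-w)\le\Delta .
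\end{align}
Let $U=T_{k+w}-T_k$ and $U'=T_{k+2w}-T_{k+w}$. We bound $D(U-U')$ from both sides.

\subsection*{Step 2: The Lower Bound}
We follow the proof of the entropic Ruzsa triangle inequality \cite{Tao}, keeping track of the dependence. Both $T_k+U$ and $T_k+U'$ are distributed as $T_{k+w}$, so
$$2H(T_{k+w})\ge H(T_k+U,T_k+U')\ge H(U-U')+H(T_k|U,U').$$
By (\ref{eq:mi}), $I(T_k;U,U')\le\delta_{k+2w}-\delta_k-\delta_{2w}$. Using (\ref{eq:delta}), (\ref{eq:conv}) and $\delta_{k+w}\ge0$, we obtain
\begin{align}
D(U-U')&\ge2D(T_{k+w})-D(T_k)-I(T_k;U,U')\nonumber\\
&\ge2g(k+w)-g(k)+2\delta_{k+w}-\delta_{k+2w}+\delta_{2w}\nonumber\\
&\ge g(k)-3\Delta+\delta_{2w}.\label{eq:low}
\end{align}

\subsection*{Step 3: The Upper Bound}
Let $Z_j=W_{2j-1}-W_{2j}$ and $J_j=Z_1+\dots+Z_j$. Then $U-U'$ is distributed as $J_w$. Exchanging $W_{2j-1}$ with $W_{2j}$ shows that $J_{j-1}+Z_j$ and $J_{j-1}-Z_j$ have the same law.

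Before conditioning, $Z_j$ is balanced, so data processing gives $n-H(\bar Z_j)\le\delta_2$. By (\ref{eq:mi}), $I(J_{j-1};Z_j)\le\delta_{2j}-\delta_{2j-2}-\delta_2$. Lemma \ref{lem:sign} therefore gives
$$D(J_j)\le\tfrac12D(J_{j-1})+\delta_{2j}-\delta_{2j-2}.$$
The increments of $\delta$ are nonnegative and $D(J_0)=2n$. Hence
\begin{align}\label{eq:up}
D(U-U')\le\sigma+\delta_{2w},\qquad\text{where }\sigma\triangleq2n\,2^{-w}.
\end{align}

\subsection*{Step 4: Iteration}
By (\ref{eq:low}) and (\ref{eq:up}), $3\Delta\ge g(k)-\sigma$. Equivalently,
$$g(k+w)-\sigma\le\tfrac23\big(g(k)-\sigma\big).$$
Apply this for $k=0,w,\dots,(2w-1)w$, which is allowed because $2w^2=L/2$. We conclude that
$$\Psi\le g(2w^2)\le\sigma+2n\,(4/9)^w\le4n\,2^{-w}.$$
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:ent}}\label{app:ent}
By Proposition \ref{prop:outer}, it suffices to let user 1 achieve any rate $0<R<h$. We use the standard GHZ measurement \cite{Mermin}, in dimension $p$. Its binary form is also the one used in \cite{YJ}.

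The parties share the state $p^{-1/2}\sum_{j=0}^{p-1}|j\rangle^{\otimes K}$. On input $e_i\in\ZZ_{p^\nu}$, party $i$ multiplies $|j\rangle$ by $\exp(2\pi\mathrm i\,je_i/p^\nu)$. It then measures in the basis $p^{-1/2}\sum_j\exp(2\pi\mathrm i\,jg/p)|j\rangle$, $g\in\ZZ_p$, and obtains $g_i$. If parties $2,\dots,K$ measure first, their outcomes are independent and uniform. If $\sum_ie_i=p^{\nu-1}\gamma$, the amplitude of $(g_1,\dots,g_K)$ is proportional to $\sum_j\exp\big(2\pi\mathrm i\,j(\gamma-\sum_ig_i)/p\big)$. In that case $\sum_ig_i=\gamma$ with certainty. This remains true when party 1 chooses its input after the others have measured. We apply the measurement coordinatewise, with fresh states for each pair $(t,b)$.

\textbf{Codebook Construction:} All encoders use the same code from Lemma \ref{lem:cover}, so (\ref{eq:split}) holds for every $i$. The message symbols $m_{t,b}$ are as in Theorem \ref{thm:main}. Define
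$$z_{t,b}\triangleq\lo\Big(\sum_iE^{(i)}_{t,b}\Big)=\lo F_{t,b}(\mb Y).$$

\textbf{Encoding:} Before transmission, each encoder $i\ge2$ processes all pairs $(t,b)$ in order. It measures with input $E^{(i)}_{t,b}$ and sets $u^{(i)}_{t,b}=-g_i$. In the preamble all states are cancelled, and these encoders take turns sending $F_{t,b}(\mb V_i)$, for all $t$ and $b\le d_t$.

Suppose encoder 1 knows $z_{t,b}$ when it processes $(t,b)$. It measures with input $E^{(1)}_{t,b}-z_{t,b}$ and sets $u^{(1)}_{t,b}=m_{t,b}-g_1$. The $K$ inputs sum to $p_t^{\nu-1}\gamma$, where $\gamma=\hi\sum_iE^{(i)}_{t,b}$. Hence $\sum_iu^{(i)}_{t,b}=m_{t,b}-\gamma$, and (\ref{eq:split}) gives
\begin{align}\label{eq:ent}
F_{t,b}(\mb Y)=z_{t,b}+p_t^{\nu-1}m_{t,b}.
\end{align}
The supposition holds by induction. For $b\le d_t$, encoder 1 computes $z_{t,b}$ from $E^{(1)}_{t,b}$ and the preamble. At time $b\ge1$ it knows $F_{t,b}(\mb Y)$ from (\ref{eq:ent}) and $\mb Y_b$ from the feedback. Then (\ref{eq:rec}) gives $z_{t,b+d_t}$.

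\textbf{Decoding and Cost Analysis:} By (\ref{eq:ent}), the decoder recovers $m_{t,b}=\hi F_{t,b}(\mb Y)$. The symbols of each encoder are independent and uniform. For $i\ge2$ they are negatives of fresh measurement outcomes, and for $i=1$ each contains a fresh message symbol. So Lemma \ref{lem:cover}(c) applies to all encoders. Letting $B\to\infty$ proves $\Cfb^*=h$.

Finally, suppose $G$ has no element of order $p^2$, so that $\nu=1$. Then $\phi=(\phi_1,\dots,\phi_r)$ is a homomorphism onto $\mathcal U$ with $\phi(\mb x(u))=u$. In a single block, encoder 1 sends $\mb x(m-\phi(\mb S_1))$ and each other encoder sends $\mb x(-\phi(\mb S_i))$. All these arguments are uniform on $\mathcal U$, so the costs are met, and $\phi(\mb Y)=m$. Hence $C=h$. \qed

\begin{thebibliography}{99}
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol. 9, no. 1, 1980.
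\bibitem{Costa} M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{PZ} T. Philosof and R. Zamir, ``On the loss of single-letter characterization: The dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 6, 2009.
\bibitem{PP} A. Padakandla and S. S. Pradhan, ``Achievable rate region based on coset codes for multiple access channel with states,'' arXiv:1301.5655, 2013.
\bibitem{HSP} M. Heidari, F. Shirani, and S. S. Pradhan, ``A new achievable rate region for multiple-access channel with states,'' arXiv:1702.02330, 2017.
\bibitem{HSP2} M. Heidari, F. Shirani, and S. S. Pradhan, ``How to compute modulo prime-power sums?'' arXiv:1708.00665, 2017.
\bibitem{MW} N. Merhav and T. Weissman, ``Coding for the feedback Gel'fand-Pinsker channel and the feedforward Wyner-Ziv source,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
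\bibitem{WVA} W. Wu, S. Vishwanath, and A. Arapostathis, ``On the capacity of multiple access channels with state information and feedback,'' arXiv:cs/0606014, 2006.
\bibitem{BL} S. I. Bross and A. Lapidoth, ``The state-dependent multiple-access channel with states available at a cribbing encoder,'' arXiv:1007.3896, 2010.
\bibitem{GHN} O. Gossner, P. Hern\'andez, and A. Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol. 74, no. 6, 2006.
\bibitem{Mermin} N. D. Mermin, ``Extreme quantum entanglement in a superposition of macroscopically distinct states,'' \emph{Phys. Rev. Lett.}, vol. 65, 1990.
\bibitem{BKM} M. Braverman, S. Khot, and D. Minzer, ``Parallel repetition for the GHZ game: Exponential decay,'' arXiv:2211.13741, 2022.
\bibitem{BM} M. Braverman and D. Minzer, ``Parallel repetition for $k$-player XOR games,'' arXiv:2610.30455, 2026.
\bibitem{SD} ``Sum-difference entropy and the classical value of repeated GHZ,'' arXiv:2612.32114, 2026.
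\bibitem{YJ} Y. Yao and S. A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.
\bibitem{KT} N. H. Katz and T. Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol. 6, 1999.
\bibitem{GMT} B. Green, F. Manners, and T. Tao, ``Sumsets and entropy revisited,'' arXiv:2306.13403, 2023.
\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, no. 4, 2010.
\end{thebibliography}
\end{document}
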